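# Exact Asymptotics of Pseudolikelihood Learning for the Sherrington–Kirkpatrick Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limiting error of the maximum pseudolikelihood estimator of an $n$-spin Sherrington–Kirkpatrick model from $\alpha n$ samples, at every inverse temperature $\beta<1$. The exact theory of high-dimensional logistic regression does not apply, because the spins are dependent and the symmetry of the couplings ties all $n$ regressions together. We reduce the problem to a convex program over functions of one Gaussian variable, which yields an explicit threshold $\alpha_*(\beta)$. Above it, the estimator exists and we compute its bias and noise. Below it, the optimal training loss tends to zero, and the estimator either fails to exist or diverges. We also show that pseudolikelihood has a strictly larger noise-to-signal ratio than inversion of the sample covariance matrix.

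## 1 Introduction

Maximum pseudolikelihood [1], [2] is a standard way to fit an Ising model. It replaces the intractable likelihood by the conditional likelihoods of the individual spins, which gives a convex problem in the coupling matrix.

Existing guarantees bound its error up to constant or larger factors. They say little when a dense model is fitted from a number of samples comparable to the number of spins. In that regime the error is of the same order as the signal, and a minimizer need not exist. Two lines of research address such regimes.

**Proportional asymptotics.** For a single logistic regression with Gaussian covariates, the existence threshold and the limiting bias and variance are known exactly [3], [4].

**Replica calculations.** For dense Ising models, non-rigorous calculations predict the error when each row of the coupling matrix is fitted separately [5], [6].

We treat the joint estimator, which fits one symmetric matrix, on samples from the Sherrington–Kirkpatrick (SK) model. To our knowledge, no formula for its error was available, even heuristically. We make three contributions.

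1. We locate its phase transition throughout the high-temperature phase. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The critical number of samples per spin is $\alpha_*(\beta)=1/(2\Phi(-u_\beta))$, where $u_\beta$ is the unique zero of
$$\zeta(u)=u-\frac{\phi(u)}{\Phi(u)}-\beta^2\Big(\frac{\phi(u)}{\Phi(-u)}-u\Big).$$
It rises from about $1.63$ at $\beta=0$ to about $2.65$ as $\beta\uparrow1$.

2. Above the threshold, we compute the training loss, the bias and the average Euclidean error of a row. The formula shows that covariance inversion is strictly more accurate once both estimators are debiased.

3. We prove a Gaussian limit theorem for arrays built from SK samples by matrix products and entrywise polynomials.

Section 2 discusses earlier work, and Section 3 introduces the scalar problem. Section 4 studies the sample matrix. Section 5 proves the limit theorem, and Section 6 derives the main results.

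## 2 Related Work

Logistic regression learns sparse Ising models from few samples [7]. Polynomial sample bounds for the SK model are proved at high temperature in [8], [9], and at low temperature in [10]. These works give rates, whereas we compute limits at a fixed sample ratio.

The exact results in [3], [4] and the universality theorem in [11] concern independent observations that each contribute one loss term. Here each sample contributes $n$ dependent terms, and there are about $n^2/2$ parameters. The calculations in [5], [6] avoid this difficulty by fitting one row at a time. In that setting, [5] predicts that a quadratic loss beats pseudolikelihood. We prove the corresponding statement for the joint estimator.

Our method has several precedents. Entrywise nonlinearities are known to act like independent noise on the spectra of random matrices [12], and cumulant approaches to such matrices appear in [13], [14]. Graph-indexed polynomials are used to analyze iterations in [15] and to build witnesses for random convex programs in [16], [17]. Our final iteration has the form of orthogonal approximate message passing [18], [19]. The graph expansions in [15]–[17] start from independent entries, while ours must handle a Gibbs measure.

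## 3 Pseudolikelihood Formulations

Fix $0\le\beta<1$ and $\alpha>1$, and let $p=\lfloor\alpha n\rfloor$. Let $g$ be a symmetric $n\times n$ matrix with zero diagonal and independent standard Gaussian entries above it. Put $A=\beta g/\sqrt n$. Given $A$, the columns $x^1,\dots,x^p$ of $X\in\{\pm1\}^{n\times p}$ are independent, with law proportional to $\exp(x^TAx/2)$.

For symmetric $J$ with zero diagonal, let $\mathcal AJ=X\circ(JX)$, where $\circ$ is the entrywise product. The estimator $\hat J$ minimizes
$$L(J)=\frac1{np}\sum_{i,\mu}\ell\big((\mathcal AJ)_{i\mu}\big),\qquad \ell(h)=\log(1+e^{-2h}).\tag{1}$$

The inner product of two $n\times p$ arrays is the average of their entrywise product. For symmetric matrices it is $\tau(JJ')$, where $\tau=\operatorname{tr}/n$. Writing "off" for removal of the diagonal, we have
$$\mathcal A^*h=\operatorname{off}(UX^T+XU^T)/(2p),\qquad U=X\circ h.$$
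We put $M=\mathcal A\mathcal A^*$ and $S=XX^T/p$. Rows $J_i$ carry the ordinary Euclidean norm. The letters $c,C$ denote positive constants.

Let $z$ be standard Gaussian, and let $H_k$ be the orthonormal Hermite polynomials. For $f=\sum f_kH_k\in L^2$, write $b(f)^2=\sum_{k\ge2}f_k^2$. The scalar counterpart of (1) is
$$\text{minimize } \mathbb E\,\ell(f(z))\quad\text{subject to}\quad f_1\ge\sqrt{q_0f_0^2+q_1b(f)^2},\tag{2}$$
where
$$q_0=\frac{\alpha-1}{1+\alpha\beta^2},\qquad q_1=2\alpha-1.$$

**Proposition 1.** *If $\alpha<\alpha_*$, then (2) has a feasible function $f\ge1$. If $\alpha>\alpha_*$, then (2) has a unique minimizer $f$. It satisfies $f_0,f_1>0$ and, for some $\lambda>0$,*
$$-\ell'(f)=\lambda\Big(q_0f_0-f_1z+q_1\sum_{k\ge2}f_kH_k\Big).\tag{3}$$

*Proof.* Both $\phi(u)/\Phi(u)$ and $\phi(u)/\Phi(-u)-u$ decrease in $u$. Hence $\zeta$ is strictly increasing, and its zero is positive.

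Choose $u$ with $\Phi(-u)=1/(2\alpha)$. Abbreviate $\Phi=\Phi(u)$ and $\bar\Phi=1-\Phi$, so that $q_1=\Phi/\bar\Phi$. Put $m_+=\phi(u)+u\Phi$ and $m_-=\phi(u)-u\bar\Phi$. Substitution gives
$$\Delta:=q_0m_+-q_1m_-=\frac{\alpha\Phi\,\zeta(u)}{1+\alpha\beta^2},$$
which has the sign of $\alpha-\alpha_*$.

The functions $F=(z+u)_+$ and $\Lambda=(-z-u)_+$ have $(F_0,F_1)=(m_+,\Phi)$ and $(\Lambda_0,\Lambda_1)=(m_-,-\bar\Phi)$. Both have $b^2=\Phi\bar\Phi-m_+m_-$. Therefore
$$F_1^2-q_0F_0^2-q_1b^2=-m_+\Delta,\qquad \Lambda_1^2-\frac{\Lambda_0^2}{q_0}-\frac{b^2}{q_1}=\frac{m_-\Delta}{q_0q_1}.$$
If $\Delta<0$, then $1+tF$ is feasible for large $t$.

If $\Delta>0$, Cauchy–Schwarz gives $\mathbb E\Lambda f\le-c\|f\|_2$ for every feasible $f$. Truncating $\Lambda$ at a large constant gives $\mathbb E(-f)_+\ge c\|f\|_2$. The objective is thus coercive and strictly convex on a closed convex cone, so it has a unique minimizer.

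Small feasible functions with positive mean have loss below $\ell(0)$. Jensen's inequality then forces $f_0>0$ at the minimizer, and hence $f_1>0$. Slater's condition holds and $\ell'$ never vanishes, so the constraint is active. Equation (3) is the Lagrange condition. ∎

Let $\nu$ be the free multiplicative convolution of the mean-one Marchenko–Pastur law of ratio $1/\alpha$ with the law of $(1+\beta^2-\beta s)^{-1}$, where $s$ is semicircular on $[-2,2]$. Its support is a compact subset of $(0,\infty)$. For the minimizer $f$, define
$$a=\frac{\alpha f_0}{1+\alpha\beta^2},\qquad \sigma^2=\frac{a^2(1+\beta^2)^2}{\alpha-1}+4\alpha\,b(f)^2\iint\frac{\nu(ds)\nu(dt)}{s+t}.\tag{4}$$
We will show that a typical row of $\hat J$ is $aA_i$ plus an asymptotically orthogonal error of length $\sigma$.

## 4 The Sample Matrix

Regard rows and columns as vertices. The edge $\{i,\mu\}$ carries $X_{i\mu}$, and the edge $\{i,j\}$ carries $g_{ij}$. For a multiset $\Gamma$ of edges, let $\kappa(\Gamma)$ be the joint cumulant of its variables and $v(\Gamma)$ its number of vertices. Call $\Gamma$ *separable* if it splits into two nonempty groups sharing at most one vertex.

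Negating all variables at one vertex preserves the joint law. By this *sign symmetry*, $\kappa(\Gamma)=0$ unless all degrees are even.

We use multigraphs with typed vertices and two distinct roots, and call the other vertices *interior*. Such a graph is *good* if it has no isolated vertices and every edge lies on a simple path between the roots. A *strand* is a good graph with nonempty connected interior and no edge between the roots. A *branch* is a strand or the single edge $e$ between the roots. Every good graph is a parallel composition $G_1\|\cdots\|G_m$ of branches.

**Lemma 1.** *There is a law $\tilde{\mathbb P}$, obtained by reweighting $g$ and retaining the permutation and sign symmetries, with the following properties.*

*(a) Events of $\tilde{\mathbb P}$-probability $O(n^{-c})$ have $\mathbb P$-probability $o(1)$.*

*(b) For each fixed $\Gamma$, under $\tilde{\mathbb P}$,*
$$\kappa(\Gamma)=n^{1-v(\Gamma)/2}\big(k(\Gamma)+O(n^{-1/2}\log n)\big).$$
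*The constant $k(\Gamma)$ vanishes if $\Gamma$ is separable.*

*(c) Let $\kappa_m$ be the $m$th cumulant of a uniform sign. For $m\ge3$ branches between a row and a column,*
$$k(G_1\|\cdots\|G_m)=\kappa_m\prod_l k(G_l\|e).$$

*Proof. Step 1: reweighting.* Call a quantity negligible if it decays faster than every power of $n$. Fix $K\ge2$. Let $\Theta$ be the partition function divided by its mean, and let $\langle\cdot\rangle$ denote the Gibbs average over independent samples. Put
$$R_{ll'}=\frac{x^l\cdot x^{l'}}{\sqrt n},\qquad \Omega=\Big\{\max_{l<l'\le K}|R_{ll'}|\le\log n\Big\},\qquad \rho=\Theta^K\langle1_\Omega\rangle.$$
Let $\mathbb P_K$ reweight $g$ by $\rho/\mathbb E\rho$. Let $\mathbb P^\sharp$ additionally condition the samples on $\Omega$, separately for each $g$.

Gaussian integration describes $\mathbb P^\sharp$ exactly. The first $K$ samples have density proportional to $1_\Omega\exp(\beta^2\sum R_{ll'}^2/2)$ with respect to uniform signs. Given them, the $g_{ij}$ are independent $N(\beta\sum_{l\le K}x_i^lx_j^l/\sqrt n,1)$.

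Add variables $Q_{ll'}\sim N(\beta R_{ll'},1)$. The joint density of the samples and $Q$ is proportional to
$$1_\Omega\exp\Big(-\tfrac12\sum Q_{ll'}^2+\beta\sum Q_{ll'}R_{ll'}\Big).\tag{5}$$
Replace $\Omega$ by $\{\max|Q_{ll'}|\le2\log n\}$. In this new model:

- the rows are independent given $Q$;
- $Q$ has density proportional to $\exp(-(1-\beta^2)\sum Q_{ll'}^2/2+o(1))$;
- $R-\beta Q$ is uniformly subgaussian.

Each truncation therefore holds under the other model except with negligible probability. The replacement has negligible total variation cost, and $c\le\mathbb E\rho\le C$.

Next, $\mathbb E\rho^2\le C\,\mathbb E\exp(\beta^2\|x^Ty\|_F^2/2n)$, where $x,y$ are independent $n\times K$ samples from $\mathbb P^\sharp$. The law of $y$ is dominated by a constant times its law in the new model. There, given $Q$, each row is symmetric with density $1+o(1)$, and so is subgaussian with variance proxy $1+o(1)$. Linearizing the square with a standard Gaussian $K\times K$ matrix $\xi$ gives
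$$\mathbb E\rho^2\le C\,\mathbb E\exp\big((1+o(1))\beta^2\|x\xi\|_F^2/2n\big)\le C,$$
because $x^Tx/n=I+o(1)$ on $\Omega$ and $\beta<1$.

Put $T=\Theta^2\langle1_{|R_{12}|>\log n}\rangle$. Its mean is at most the average of $e^{\beta^2R_{12}^2/2}1_{|R_{12}|>\log n}$ over uniform signs, which is negligible. Also,
$$\rho\langle1_{\Omega^c}\rangle\le\rho\langle1_{\Omega^c}\rangle^{1/2}\le K\rho^{1-1/K}T^{1/2}.$$
By Cauchy–Schwarz, $\mathbb P_K$ and $\mathbb P^\sharp$ are negligibly far apart, and so are their fixed moments.

Finally, $\log\Theta$ converges in law to a Gaussian for $\beta<1$ [20]. Thus $d\mathbb P_K/d\mathbb P$ is bounded away from zero in probability.

*Step 2: expansion.* Let $I$ be the set of rows of $\Gamma$, and place its columns among the first $K$. Integrate out the other rows. The remaining variables have density proportional to $e^V$ with respect to a product of symmetric laws, where
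$$V=\frac\beta{\sqrt n}\sum g_{ij}X_{il}X_{jl}+\frac\beta{\sqrt n}\sum Q_{ll'}X_{il}X_{il'}-\frac{\beta^2}n\sum X_{il}X_{jl}X_{il'}X_{jl'}+(n-|I|)\Psi\Big(\frac{\beta Q}{\sqrt n}\Big).$$
Row indices range over $I$, with $i<j$ and $l<l'$. For uniform signs $\varepsilon_l$,
$$\Psi(t)=\log\mathbb E e^{\sum t_{ll'}\varepsilon_l\varepsilon_{l'}}-\tfrac12\sum t_{ll'}^2.$$
The subtracted quadratic term is absorbed into the Gaussian law of $Q$.

Regard $Q_{ll'}$ as an edge between two columns. Each monomial in the Taylor series of $V$ is then a closed walk $w$ of length $|w|\ge3$. Its coefficient is $n^{1-|w|/2}(\theta_w+O(1/n))$.

We may also truncate the remaining $g_{ij}$ at $\log n$, so that $V=n^{-1/2+o(1)}$. Taylor expansion gives, to any fixed order in $n^{-1/2}$,
$$\kappa(\Gamma)=\sum_{r\ge0}\frac1{r!}\kappa^0(\Gamma,\underbrace{V,\dots,V}_{r}),$$
where $\kappa^0$ refers to the untruncated product law.

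The term $r=0$ vanishes unless $\Gamma$ is one repeated edge. For $r\ge1$, walks $w_1,\dots,w_r$ contribute only if they are connected through common edges and cover $\Gamma$. Every edge must also have even total multiplicity, counting $\Gamma$. Connectivity implies
$$v(\Gamma)\le2+\sum_t(|w_t|-2),$$
so every term is $O(n^{1-v(\Gamma)/2})$.

Equality requires a *cycle tree* on exactly the vertices of $\Gamma$. This is a family of simple cycles, ordered so that each meets the union of its predecessors in just one edge and its endpoints. For such a family the cumulant factors over edges. Hence $k(\Gamma)$ is the sum, over cycle trees, of
$$\prod_t\theta_{w_t}\prod_{\text{edges }e'}\big(\text{cumulant of order }m_{e'}\text{ of the variable on }e'\big),\tag{6}$$
where $m_{e'}$ is the total multiplicity. This sum does not depend on $K$.

In a cycle tree, the edges lying in an odd number of cycles form a spanning 2-connected graph. Indeed, each new cycle subdivides an edge of that graph or adds an ear to it. These edges must belong to $\Gamma$, so $k(\Gamma)=0$ for separable $\Gamma$.

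Now take $\tilde{\mathbb P}=\mathbb P_{K_n}$, with $K_n\to\infty$ sufficiently slowly. A diagonal argument gives (b), together with $d\tilde{\mathbb P}/d\mathbb P\ge1/\log n$ with probability tending to one. The latter gives (a).

*Step 3: parallel branches.* Induction on the cycles shows that a cycle tree has the following properties:

- It has no $K_4$ minor, and its constituent cycles have no chords.
- Deleting two nonadjacent vertices leaves at most two components.
- Deleting the ends of an edge leaves one component for each constituent cycle through that edge.

Consider a cycle tree for $G_1\|\cdots\|G_m$ with $m\ge3$. An edge between the interiors of two strands would create a $K_4$ minor. These interiors are therefore exactly the components left by deleting the roots.

It follows that $e$ is an edge of the cycle tree, each cycle stays within the vertices of one strand, and each strand has exactly one cycle through $e$. Thus $m_e=m$, and (6) factors as in (c). ∎

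We also need uniform control of the projections of the samples.

**Lemma 2.** *With probability tending to one, every unit vector $u$ satisfies*
$$\frac1p\sum_\mu|u\cdot x^\mu|^{3/2}\le C,\qquad\#\{\mu:|u\cdot x^\mu|\ge c\}\ge cp.\tag{7}$$
*In probability, the spectral law of $S$ tends to $\nu$, and $\tau(S^{-1}A)\to-\alpha\beta^2/(\alpha-1)$. Moreover,*
$$s_1:=\int\frac{d\nu}t=\frac{\alpha(1+\beta^2)}{\alpha-1},\qquad\int\Big(1-\frac1{s_1t}\Big)^2d\nu=\frac{\beta^2}{(1+\beta^2)^2}+\frac1{\alpha-1}.\tag{8}$$

*Proof.* Let $\Sigma=\langle xx^T\rangle$. We use the theorem that $\|\Sigma-((1+\beta^2)I-A)^{-1}\|_{\rm op}\to0$ in probability for $\beta<1$ [21].

*Spectrum.* The fourth cumulant tensor $\mathbf K$ of the Gibbs measure satisfies
$$n^{-2}\|\mathbf K\|_F^2=\langle R_{12}^4-6R_{12}^2R_{13}^2+3R_{12}^2R_{34}^2+6R_{12}R_{23}R_{34}R_{14}\rangle.$$
By (5), under $\mathbb P_4$ the overlaps converge with all moments to independent centered Gaussians of equal variance. The mean of the display thus tends to zero. Hence $\|\mathbf K\|_F=o(n)$ in probability, also under $\mathbb P$.

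Uniformly over $\|D\|_{\rm op}\le1$, it follows that
$$\operatorname{Var}(x^TDx\mid A)\le(2\|\Sigma\|_{\rm op}^2+\|\mathbf K\|_F)\,n=o(n^2).$$
Under this condition, with $\Sigma$ bounded, the limiting spectrum of a sample covariance matrix is the Marchenko–Pastur convolution of that of $\Sigma$ [22]. This gives $\nu$. Under free multiplicative convolution, means multiply and the ratios of variance to squared mean add. Applying this to the inverse laws gives (8).

*Upper bound in (7).* We use sample compression [23]. Fix a dyadic $t\in[2,\sqrt n]$. Orient the samples with $|u\cdot x^\mu|\ge t$ so that their projections on $u$ are positive. Starting from $w=0$, add one of them to $w$ whenever its inner product with $w$ is at most $n$.

After $m$ steps, $mt\le\|w\|\le\sqrt{3nm}$. The process stops within $3n/t^2$ steps, and all these samples then have projection at least $t/3$ on $w/\|w\|$.

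There are $\exp(Cnt^{-2}\log t)$ possible signed multisets defining $w$. For each, the unused samples independently have such a large projection with probability at most $C/t^2$. Chernoff and union bounds show that at most $Cnt^{-2}\log t$ samples have $|u\cdot x^\mu|\ge t$, simultaneously for all $u$ and $t$. Summing over $t$ proves the bound.

*Lower bound in (7).* Given $y=(A+3I)x+(A+3I)^{1/2}\xi$, with $\xi$ standard Gaussian, the spins are independent with means $\tanh y_i$. Each $\mathbb E[y_i^2\mid A]$ is bounded. So $\operatorname{Var}(u\cdot x\mid y)\ge c$ with probability at least $c$. The Paley–Zygmund inequality gives $\mathbb P(|u\cdot x|\ge c_1\mid A)\ge c_1$ for every unit $u$.

As in [24], split the samples into two groups, the first of size $\lfloor(1+\alpha)n/2\rfloor$. Its contribution to $S$ has $o(n)$ eigenvalues below some $c_0>0$. After deleting a set $T$ of at most $\eta n$ samples, the eigenvalues below $c_0$ span a space $E_T$ of dimension at most $2\eta n$.

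Apply the VC inequality to the second group and take a union bound over $T$. For small $\eta$, every unit vector in every $E_T$ has projection at least $c_1$ in absolute value on $c_2n$ samples.

If the lower bound failed at $u$, then $u$ would be within $c/\sqrt{c_0}$ of some $E_T$. For small $c$, this contradicts the preceding statement and the upper bound.

*The mixed trace.* By (7), $S$ and all its leave-one-out versions have bounded inverses. Apply the Sherman–Morrison formula and concentration of quadratic forms to $\tau(DS^{-1}S)$, for bounded $D$ depending only on $A$. This gives
$$\tau(D)=\frac{\tau(\Sigma DS^{-1})}{1+\tau(\Sigma S^{-1})/\alpha}+o(1).$$
Take $D=I$ and then $D=\Sigma^{-1}A$. ∎

## 5 Gaussian Limit

In this section, expectations refer to $\tilde{\mathbb P}$. A *word* is a matrix obtained from $X$ and $g$ by finitely many linear combinations and operations
$$J\mapsto J^T,\quad J\mapsto JX/\sqrt n,\quad U\mapsto\operatorname{off}(UX^T)/\sqrt n,\quad (U,U',U'')\mapsto U\circ U'\circ U''.$$
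Here $J$ is $n\times n$, the $U$'s are $n\times p$, and coefficients are constant up to $O(1/n)$.

A *field* is an array $X\circ U$ with $U$ a word. Fields form an algebra under entrywise multiplication. It contains $1$ and $\mathcal AA$ and is preserved by $M$.

**Lemma 3.** *The entries of a word have bounded moments. Each row average of an entrywise product of words is within $O(n^{-1/4})$ of its mean in every $L^q$.*

*Proof.* Consider a joint cumulant whose arguments are word entries, or products of entries at one position. We claim that it is $O(n^{1-v/2})$, where $v$ counts the vertices in these positions. Induct on the total number of operations, starting from Lemma 1 and using
$$\kappa(YY',\mathcal R)=\kappa(Y,Y',\mathcal R)+\sum_{\mathcal R_1\sqcup\mathcal R_2=\mathcal R}\kappa(Y,\mathcal R_1)\kappa(Y',\mathcal R_2).$$

For an entrywise product, the two groups share at least two vertices, which gives the claim.

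A matrix product has a factor $n^{-1/2}$ and a summation vertex. If that vertex is new, there are $O(n)$ choices, the first term gains $n^{-1/2}$, and the split terms vanish by sign symmetry. Otherwise there are $O(1)$ choices, and the two groups share that vertex. Both cases give the claim.

The $m$th cumulant of a row average is consequently $O(n^{(1-m)/2})$. This is $O(n^{-m/4})$ for $m\ge2$. ∎

To identify the means we use Appell products $:\!Y_1\cdots Y_m\!:$, defined by the generating function $e^{t\cdot Y}/\mathbb Ee^{t\cdot Y}$. Nonempty Appell products are centered.

They obey the following diagram formula [25]. To multiply several of them, choose disjoint *parts* among their variables, each meeting at least two factors. Multiply the cumulants of the parts by the Appell product of the remaining variables, and sum over all choices. The expectation retains the choices that leave no variable.

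For a rooted graph $G$ with $|G|$ interior vertices, none isolated, define
$$Z_G=n^{-|G|/2}\sum_{\text{labelings}}:\!\prod_{\text{edges}}(\text{edge variable})\!:.$$
Labelings are injective and preserve types. The root labels index the entries of $Z_G$, and the diagonal is zero when both roots are rows.

In a product of such sums, call a vertex *shared* if it is a root or its label occurs in several factors. Let $s_P$ and $u_P$ count the shared and unshared vertices of a part $P$.

**Lemma 4.** *(a) If $G$ has $d$ components without a root, its entries satisfy $\|Z_G\|_2\le n^{d/4+o(1)}$.*

*(b) For good graphs, the joint moments of the $Z_G$ at one position converge at a polynomial rate. For two factors, a diagram contributes to the limit only if every $s_P=2$ and each unshared vertex lies in one part.*

*Proof.* With two factors, a part with $s_P\le1$ is separable. Lemma 1 therefore gives
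$$|\kappa(P)|\le n^{(1_{s_P=0}-u_P)/2+o(1)}.$$
Link two parts if they have a common unshared vertex. A linked class of $r$ parts covering $u'$ unshared vertices has $\sum u_P\ge u'+r-1$. Thus, if the parts cover $u$ unshared vertices and $d_0$ classes contain no shared vertex,
$$\prod_P|\kappa(P)|\le n^{(d_0-u)/2+o(1)}.\tag{9}$$
In $\mathbb EZ_G^2$, the labelings and normalization contribute $O(n^{u/2})$, and $d_0\le d$. This proves (a).

For (b), every nonempty edge set in a good graph has at least two *attachments*, meaning vertices that are roots or meet other edges. To see this, follow a simple path between the roots through one of its edges.

Let $a_P$ count the unshared vertices of $P$ that also lie in other parts. Since $P$ meets two factors, $a_P\ge2(2-s_P)$. For any number of factors, twice the exponent of $n$ in a diagram is at most
$$u+\sum_P(2-s_P-u_P)\le\sum_P(2-s_P-a_P/2)\le0.$$
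This proves convergence. With two factors, any part with $s_P\le1$ gains a further $n^{-1/2}\log n$. Hence a surviving diagram has $s_P=2$ and $a_P=0$ throughout. ∎

Write $\approx$ when entries differ by $O(n^{-c})$ in $L^2$ for some $c>0$. For words and good graphs, this relation survives entrywise products by the moment bounds above.

It also survives multiplication by $X/\sqrt n$. To see this, expand $\mathbb E\operatorname{tr}(XX^T)^m$ in cumulants. A diagram has at most $1+\sum(v(P)-1)$ vertices, and $\sum v(P)\le2m$ by sign symmetry. The expectation is therefore $O(n^{m+1})$. So $\|X\|_{\rm op}\le n^{1/2+\epsilon}$ except with negligible probability, for every $\epsilon>0$.

**Lemma 5.** *Let $G,H$ be good.*

*(a) Let $G$ have roots $s,t$, with $s$ a row. Append a row–column edge at $t$ and make its other end the second root, obtaining a strand $G^+$. The corresponding product, $Z_GX/\sqrt n$ or $\operatorname{off}(Z_GX^T)/\sqrt n$, is*
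$$\approx Z_{G^+}+\sum_wc_wZ_{G_w}.$$
*Here $w$ ranges over interior vertices of the new root's type that separate $s$ from $t$. The graph $G_w$ is the portion between $s$ and $w$, and $c_w$ depends only on the remaining portion.*

*(b) With $G',H'$ ranging over unions of branches, and $Z_\emptyset=1$,*
$$Z_G\circ Z_H\approx\sum_{G',H'}\big(\lim\mathbb EZ_{G'}Z_{H'}\big)\,Z_{(G-G')\|(H-H')}.$$

*Proof.* (a) If the new root's label is absent from $G$, all contractions vanish by sign symmetry, and we obtain $Z_{G^+}$.

Otherwise it labels an interior vertex $w$, which costs a factor $n^{-1/2}$. The uncontracted term is then small by Lemma 4(a). A contraction removes one part containing the new edge. Suppose that $q$ nonroot vertices of this part become isolated, and that it has $j$ further vertices besides $w$. The coefficient has order
$$n^{-1/2}\,n^{1-(q+j+1)/2}\,n^{q/2}=n^{-j/2}.$$
At most $j$ rootless components remain, so the term has norm at most $n^{-j/4+o(1)}$. Only $j=0$ survives. In that case $w$ separates $s$ from $t$, and the whole portion beyond $w$ is removed.

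(b) Consider a diagram with $m$ shared interior vertices, whose parts cover $u$ unshared vertices. Suppose that $j$ of these $m+u$ vertices retain an edge. By (9), its coefficient is at most
$$n^{(u-j)/2}\,n^{(d_0-u)/2+o(1)}.$$
A class without shared vertices has two attachments in each factor, and all four retain an edge. Thus $d_0\le j/4$. At most $j$ rootless components remain, so the term has norm at most $n^{-j/8+o(1)}$.

Again only $j=0$ survives. Then whole branches are removed, and the remaining branches have disjoint interiors. Summing these diagrams gives the formula. ∎

Every word is centered by sign symmetry. By induction, it is therefore $\approx$ a linear combination of good graphs.

**Lemma 6.** *At a row–column position, the branch variables converge in joint moments to $\gamma_Gx+W_G$. Here $x$ is the uniform sign at that position, the $\gamma_G$ are constants, and $(W_G)$ is centered Gaussian and independent of $x$. Parallel compositions converge to the Appell products of these limits.*

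*Proof.* Put $\gamma_G=\lim\mathbb EZ_GZ_e$. This equals $k(G\|e)$ times one factor $\alpha$ per interior column. We claim that, for a branch $G$ and $H=H_1\|\cdots\|H_m$ with $m\ge2$,
$$\lim\mathbb EZ_GZ_H=\kappa_{m+1}\gamma_G\prod_l\gamma_{H_l}.\tag{10}$$
By Lemma 1(c), it suffices to show that a surviving diagram has a single part and no shared interior vertex. This is immediate for $G=e$.

Let $G$ be a strand, and apply Lemma 4(b). If the shared vertices of some part are the two roots, connectivity of the interior forces that part to contain all of $G$. It is then the only part, as required.

Otherwise every part has a shared interior vertex. Its edges in any branch have two attachments, which must be its two shared vertices. So it meets only one branch of $H$. Parts meeting at an interior vertex of $G$ meet the same branch. By connectivity, all parts meet a single branch, contrary to $m\ge2$. This proves (10).

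By (10), Lemma 5(b) with $G$ a single branch is the Appell recursion for $(\gamma_Gx+W_G)$, where $W$ has the limiting covariance of $(Z_G-\gamma_GZ_e)$. Since every nonempty $Z_H$ is centered, this recursion also identifies all joint moments. ∎

We now identify each field with its limiting random variable. The operator $M$ is well defined on these limits, because $\|Mh\|^2=\langle h,M^2h\rangle$. By Lemmas 1(a) and 3, empirical moments of fields converge in $\mathbb P$-probability, uniformly over rows.

Let $\mathcal G$ consist of the fields whose limits lie in the Gaussian space spanned by the $xW_G$. Let $\mathcal B$ be spanned by the $H_k(z)$ with $k\ge2$ and $z\in\mathcal G$ of unit variance. Put $\pi_j=1/(1+q_j)$, so that
$$\pi_0=1-1/s_1,\qquad\pi_1=1/(2\alpha).$$
Let $\nu_1$ give mass $1-\pi_1$ to zero and mass $\pi_1$ to the law of $(s+t)/2$, for independent $s,t\sim\nu$.

**Proposition 2.** *For every polynomial $r$:*

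*(a) $r(M)1$ and $r(M)\mathcal AA$ lie in $\mathbb R+\mathcal G$.*

*(b) For $B\in\mathcal B$, we have $r(M)B-(\int r\,d\nu_1)B\in\mathcal G$.*

*(c) The array $h_r=X\circ(r(S)X)$ is $\approx$ a field, with squared limiting norm $\int tr^2d\nu$. With $\tilde r=tr-\int tr\,d\nu$, we have $Mh_r\approx h_{\tilde r}$ and $\|\mathcal A^*h_r-\tilde r(S)\|\to0$.*

*Proof.* (a) By Lemma 5(a), the underlying words are combinations of paths. Each path is a branch, so Lemma 6 applies.

(b) If $z=xW$, then $xH_k(z)=x^{k+1}H_k(W)$. By Lemma 6, $X\circ B$ is therefore $\approx$ a combination of graphs $H$ with at least two branches. No interior vertex separates the roots of such a graph.

Repeated application of Lemma 5(a) gives pure paths, and paths with one edge replaced by an intact copy of $H$. The coefficients of the latter do not depend on $H$. All these graphs are branches, except $H$ itself. Hence
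$$r(M)B-c_rB\in\mathbb R+\mathcal G$$
for a constant $c_r$ independent of $B$. The mean vanishes, since $\langle r(M)B,1\rangle=\langle B,r(M)1\rangle=0$ by (a).

To identify $c_r$, introduce an independent $n\times p$ matrix $\Xi$ of uniform signs as another edge type. Lemma 1(b), and hence Lemmas 3–5, remain valid. Replacing $H$ by a single $\Xi$-edge gives the same coefficient $c_r$. Every other resulting graph is uncorrelated with the entry of $\Xi$ at the roots. So $c_r$ is the limiting normalized trace of $r(M)$, in probability by Lemma 3.

Finally, $\mathcal A^*\mathcal A$ is the compression of $J\mapsto(JS+SJ)/2$ to a subspace of codimension $n$ in the symmetric matrices. By interlacing and Lemma 2, the spectral law of $M$ tends to $\nu_1$. Its moments are bounded, so $c_r=\int r\,d\nu_1$.

(c) Induct on the degree. The diagonal of $Sr(S)$ consists of the row averages of $h_r$. By Lemmas 2 and 3, these concentrate at $\int tr\,d\nu$. Removing the diagonal gives the stated formulas and the next step of the induction. ∎

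## 6 Convergence Analysis

We first construct a solution in the limiting space, and then compare it with $\hat J$.

Let $I\subset(0,\infty)$ be a compact interval containing the support of $\nu$. Choose polynomials $r_j\to1/t$ uniformly on $I$.

The operator in Proposition 2(c) is $TT^*$, where $T$ includes the mean-zero subspace of $L^2(\nu)$ into $L^2(t\,d\nu)$. Its kernel is spanned by $1/t$, and its remaining spectrum lies in $I$. Thus $Mr_j(M)1$ converges to the element represented by $1-1/(s_1t)$, whose squared norm is $\pi_0$.

For $B,B'\in\mathcal B$, Proposition 2(b) gives
$$\langle r(M)B,B'\rangle=\Big(\int r\,d\nu_1\Big)\langle B,B'\rangle,\qquad\langle r(M)B,1\rangle=0.\tag{11}$$
Hence $P=\lim Mr_j(M)$ exists on $\mathbb R+\overline{\mathcal B}$, where bars denote $L^2$ closures. The elements
$$z_*=(P-\pi_0)1/\pi_0,\qquad NB=(P-\pi_1)B/\pi_1$$
lie in $\overline{\mathcal G}$ and satisfy
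$$\|z_*\|^2=q_0,\qquad\langle NB,NB'\rangle=q_1\langle B,B'\rangle,\qquad\langle z_*,NB\rangle=0.\tag{12}$$

**Lemma 7.** *Let $f$ be feasible for (2), with $f_0>0$. For $z\in\overline{\mathcal G}$ with $\|z\|\le1$, put*
$$B(z)=\sum_{k\ge2}f_k\|z\|^kH_k(z/\|z\|),\qquad B(0)=0.$$
*There is such a $z$, of variance $v>0$, for which $w=f_0/\pi_0+B(z)/\pi_1$ satisfies*
$$Pw=\mathbb E_{z'}f(z+\sqrt{1-v}\,z'),$$
*where $z'$ is an independent standard Gaussian. If $f$ minimizes (2), then $v=1$ and $-\ell'(Pw)=\lambda(w-Pw)$.*

*Proof.* Start from $z^0=0$ and iterate
$$z^{t+1}=\big(f_0z_*+NB(z^t)\big)/f_1.$$
By (12), $\langle z^{s+1},z^{t+1}\rangle=\psi(\langle z^s,z^t\rangle)$, where
$$\psi(y)=\Big(q_0f_0^2+q_1\sum_{k\ge2}f_k^2y^k\Big)\Big/f_1^2.$$
This function is nondecreasing on $[0,1]$, and feasibility gives $\psi(1)\le1$. Its iterates $v_t$ from zero increase to a fixed point $v\in(0,1]$.

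Since $\langle z^s,z^t\rangle=v_{\min(s,t)}$, the sequence $z^t$ is Cauchy. At its limit, $Pw=f_0+f_1z+B(z)$. This is the stated Gaussian average, by Mehler's formula.

The function with Hermite coefficients $f_kv^{k/2}$ is feasible because $\psi(v)=v$. By Jensen's inequality, its loss is at most that of $f$. If $f$ is the minimizer, uniqueness forces $v=1$. The last identity is then (3). ∎

**Theorem 1.** *Let $0\le\beta<1$ and $\alpha>\alpha_*(\beta)$. With probability tending to one, (1) has a unique minimizer $\hat J$. Let $f$ minimize (2), and let $a,\sigma$ be given by (4). In probability, $L(\hat J)\to\mathbb E\ell(f(z))$ and*
$$\frac1n\sum_i\big|\hat J_i\cdot A_i-a\beta^2\big|\to0,\qquad\frac1n\sum_i\Big|\|\hat J_i-aA_i\|-\sigma\Big|\to0.$$
*In particular,*
$$\frac1n\sum_i\|\hat J_i-A_i\|\to\sqrt{(a-1)^2\beta^2+\sigma^2}.$$

*Proof. An approximate solution.* Take $z,w$ from Lemma 7. By (3), $B$ has at most linear growth. Approximate it in Gaussian $L^3$ by a polynomial $B^\circ$ whose Hermite coefficients of orders zero and one vanish. Approximate $z$ by a unit-variance $z^\circ\in\mathcal G$. For large $j$, define the finite-dimensional arrays
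$$w^\circ=\frac{f_0}{\pi_0}+\frac{B^\circ(z^\circ)}{\pi_1},\quad J^\circ=\mathcal A^*r_j(M)w^\circ,\quad h^\circ=\mathcal AJ^\circ,\quad\Lambda^\circ=\lambda(w^\circ-h^\circ).$$

By Proposition 2, $h^\circ$ is the sum of a constant, a multiple of $B^\circ(z^\circ)$, and a field in $\mathcal G$. Its limit approximates $f(z)$ in $L^3$. Gaussian laws are determined by their moments. Therefore row averages of continuous, polynomially bounded functions of $(h^\circ,\Lambda^\circ)$ converge, uniformly over rows.

Also, $\|\mathcal A^*\Lambda^\circ\|^2=\lambda^2\langle w^\circ,M(1-Mr_j(M))^2w^\circ\rangle$ has an arbitrarily small limit. Lemma 3 transfers this bound to each row. For any $\epsilon>0$, we can thus arrange that, with probability tending to one, every row satisfies
$$\frac1p\sum_\mu|\ell'(h^\circ_{i\mu})+\Lambda^\circ_{i\mu}|^3\le\epsilon^3,\quad\|(\mathcal A^*\Lambda^\circ)_i\|\le\epsilon,\quad\frac1p\sum_\mu(h^\circ_{i\mu})^2\le C.\tag{13}$$
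The constant $C$ does not depend on $\epsilon$.

*Comparison with the minimizer.* Let $D$ be symmetric with zero diagonal, and put $d_i=\|D_i\|$. By Hölder's inequality, (7) and (13),
$$|\langle\ell'(h^\circ),\mathcal AD\rangle|\le\frac{C\epsilon}n\sum_id_i.$$
For $|h|\le R$, we have
$$\ell(h+y)-\ell(h)-\ell'(h)y\ge c_R\min(y^2,|y|).$$
By (7) and (13), a fixed fraction of each row has both $|(\mathcal AD)_{i\mu}|\ge cd_i$ and $|h^\circ_{i\mu}|\le R$, for a fixed large $R$. Consequently, for all $D$,
$$L(J^\circ+D)-L(J^\circ)\ge\frac1n\sum_i\big(c\min(d_i^2,d_i)-C\epsilon d_i\big).\tag{14}$$

For small $\epsilon$, this makes $L$ coercive. It is strictly convex by (7), so $\hat J$ exists and is unique. Apply (14) to $D=\hat J-J^\circ$, using $\min(d^2,d)\ge\eta d-\eta^2$ with $\eta=2C\epsilon/c\le1$. We obtain
$$\frac1n\sum_i\|\hat J_i-J_i^\circ\|=O(\epsilon),\qquad L(\hat J)=L(J^\circ)+O(\epsilon^2).$$

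*The constants.* By Lemma 3, $\|J_i^\circ\|^2$ and $J_i^\circ\cdot A_i$ concentrate uniformly in $i$. We compute their limits as the approximations improve.

The constant term $f_0/\pi_0=a(1+\beta^2)$ of $w$ contributes the matrix $a(1+\beta^2)(I-S^{-1}/s_1)$, by Proposition 2(c). By Lemma 2, its inner product with $A$ tends to $a\beta^2$. Its squared norm tends to
$$a^2\beta^2+\frac{a^2(1+\beta^2)^2}{\alpha-1}.$$

The contribution of $B/\pi_1$ is orthogonal to this matrix by (11), and to $A$ by Proposition 2(a). Its squared norm tends to
$$\frac{b(f)^2}{\pi_1^2}\int_{t>0}\frac{d\nu_1}t=4\alpha\,b(f)^2\iint\frac{\nu(ds)\nu(dt)}{s+t}.$$
Since $\|A_i\|\to\beta$ uniformly, letting $\epsilon\downarrow0$ completes the proof. ∎

The same construction shows that the threshold is sharp.

**Theorem 2.** *Let $0\le\beta<1$ and $0<\alpha<\alpha_*(\beta)$. Then $\inf_JL(J)\to0$ in probability. For every fixed $R$, with probability tending to one, no minimizer satisfies $n^{-1}\sum_i\|J_i\|\le R$.*

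*Proof.* First let $\alpha>1$. Apply Lemma 7 to the feasible function $f\ge1$ from Proposition 1, obtaining $Pw\ge1$. Approximating as above gives $J^\circ$ for which the average of $(1-\mathcal AJ^\circ)_+$ is at most $\epsilon$, with probability tending to one. Then
$$L(tJ^\circ)\le\ell(t)+2t\epsilon.$$
Let $\epsilon\downarrow0$ and then $t\to\infty$.

On the other hand, Jensen's inequality and the upper bound in (7) give $L(J)\ge\ell(CR)>0$ whenever $n^{-1}\sum_i\|J_i\|\le R$.

For $\alpha\le1$, add samples to reach a ratio in $(1,\alpha_*)$. Discarding them increases the average loss, and the upper bound in (7), by at most a constant factor. ∎

Finally, we compare pseudolikelihood with covariance inversion.

**Corollary 1.** *Let $0<\beta<1$ and $\alpha>\alpha_*(\beta)$. The estimator $J^{\rm inv}=-(1-1/\alpha)\operatorname{off}(S^{-1})$ satisfies, in probability,*
$$\frac1n\|J^{\rm inv}-A\|_F^2\to\frac{(1+\beta^2)^2}{\alpha-1}<\frac{\sigma^2}{a^2}.$$
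*Its limiting average row error is therefore strictly smaller than that of the debiased estimator $\hat J/a$.*

*Proof.* By (7), polynomial approximation and Proposition 2(c), the diagonal of $S^{-1}$ tends to $s_1$ in mean square over its entries. The limit then follows from Lemma 2. By (4), strict inequality amounts to $b(f)>0$. If $b(f)=0$, then (3) would make the bounded function $\ell'(f)$ affine with nonzero slope. ∎

## 7 Conclusion

Throughout the high-temperature phase of the SK model, a scalar convex program determines the phase transition and the error of joint pseudolikelihood estimation. The estimator is asymptotically a multiple of the covariance-inversion estimator plus noise uncorrelated with the true couplings.

Below the threshold, we prove that the estimator fails to exist or diverges, but we do not decide which occurs. The critical ratio $\alpha=\alpha_*$ and the regime $\beta\ge1$ also remain open.
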